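\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}

\title{A short proof of null controllability for one-dimensional stochastic fourth order semi-discrete parabolic equations with two controls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the finite difference semi-discretization, on a uniform mesh of an interval, of a clamped stochastic fourth order parabolic equation with bounded adapted zeroth order coefficients. One control acts on an open subset in the drift, and a second acts everywhere in the diffusion. Wang and Zhao proved that this system is $\phi$-null controllable. We give a short, self-contained proof of their theorem, based on Carleman weights that are affine in space. The conjugated operator is then a Toeplitz matrix, which can be treated exactly for every value of the large parameter. As a result the terminal error disappears: on every sufficiently fine mesh the state can be driven exactly to zero, with the mesh-independent cost bound of Wang and Zhao.
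\end{abstract}

\noindent{\bf Mathematics Subject Classification}. Primary 93B05; Secondary 93B07, 93C20.

\medskip
\noindent{\bf Key Words}. Semi-discrete stochastic parabolic equation, fourth order, uniform null controllability, observability, Carleman estimate, Toeplitz matrix.

\section{Introduction}

Fix $T>0$ and a real Brownian motion $W$ on a complete probability space $(\Omega,\mathcal F,\mathbb P)$, with augmented natural filtration $\{\mathcal F_t\}_{t\ge0}$. For a finite-dimensional normed space $H$ and $p\in\{2,\infty\}$, the progressively measurable elements of $L^p((0,T)\times\Omega;H)$ form the space $L^p_{\mathbb F}(0,T;H)$. The space $L^2_{\mathbb F}(\Omega;C([0,T];H))$ consists of the continuous adapted processes with square integrable supremum, and $L^2_{\mathcal F_T}(\Omega;H)$ of the square integrable $\mathcal F_T$-measurable random variables.

Let $G_0\subset G=(0,1)$ be open and nonempty, with indicator function $\chi_{G_0}$. The continuous model behind this paper is
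\begin{equation}\label{continuous}
\begin{cases}
dy+\partial_x^4y\,dt=(a_1y+\chi_{G_0}u)\,dt+(a_2y+v)\,dW(t)&\text{in }(0,T)\times G,\\
y=\partial_xy=0&\text{on }(0,T)\times\partial G,\\
y(0)=y_0&\text{in }G.
\end{cases}
\end{equation}
Null controllability with a pair of controls $(u,v)$ was established by Tang and Zhang \cite{TZ} for second order equations; for the fourth order case see \cite{GCL,LW22}. These works use global Carleman estimates in the style of Fursikov and Imanuvilov \cite{FI}.

For $N\in\mathbb N$, set $h=1/(N+1)$ and $x_i=ih$. Centered differences turn \eqref{continuous} into a system for the nodal values $y_1,\dots,y_N$, in which $\partial_x^4$ is replaced by the matrix $A$ given by
\begin{equation}\label{defA}
(Ay)_i=h^{-4}(y_{i-2}-4y_{i-1}+6y_i-4y_{i+1}+y_{i+2}),\qquad 1\le i\le N,
\end{equation}
where the entries with indices $-1,0,N+1,N+2$ are taken to be zero. The question is whether this system can be controlled at a cost independent of $h$.

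For deterministic second order equations, the answer is positive in several one-dimensional cases \cite{LZ,ABM} and can be negative in two dimensions \cite{Zu}. Discrete Carleman estimates \cite{BHL,BL} give a weaker property, $\phi$-null controllability: the controls are uniformly bounded and the final state tends to zero with $h$. The remainder arises because the large parameter in these estimates is restricted to size $O(1/h)$. This method was extended to fourth order equations by Cerpa, Lecaros, Nguyen and P\'erez \cite{CLNP}, to stochastic second order equations by Zhao \cite{Zh}, and to the present system by Wang and Zhao \cite{WZ}. The proof in \cite{WZ} expands the conjugated operator by discrete calculus and estimates twenty cross products and their remainders.

Three recent papers are also related. Bizama, Hern\'andez-Santamar\'ia, P\'erez and Solarte-Ballesteros \cite{BHPS} extend \cite{CLNP} to a fully discrete deterministic scheme. L\"u and Wang \cite{LW26a} derive discrete Carleman estimates from continuous ones by an abstract transfer theorem, whose hypotheses they verify for the heat equation. In both papers the large parameter is still limited by the mesh. In \cite{LW26b}, L\"u and Wang prove mesh-independent null controllability, without remainder, for one-dimensional stochastic semi-discrete equations of \emph{second} order. They start from a relaxed deterministic estimate, remove the remainder by a short-time correction, and then make the controls adapted. Our argument uses none of these results.

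We need little notation. Let $\cM=\{x_1,\dots,x_N\}$, and let $L^2_h(\cM)$ be $\mathbb R^N$ with
\[
\langle w,\tilde w\rangle=h\sum_{i=1}^Nw_i\tilde w_i,\qquad \|w\|^2=\langle w,w\rangle,\qquad \|w\|_{G_0}=\|\chi_{G_0}w\|.
\]
The space $L^\infty_h(\cM)$ is $\mathbb R^N$ with the maximum norm. Vectors are extended by zero to all $i\in\mathbb Z$, and functions of $x$ act on them as diagonal matrices. The matrix $A$ is the operator $D_h^4$ of \cite{WZ} with its boundary conditions. It is symmetric and nonnegative, since $\langle Aw,w\rangle=h^{-3}\sum_{i\in\mathbb Z}(w_{i+1}-2w_i+w_{i-1})^2$. The controlled system is
\begin{equation}\label{forward}
dy+Ay\,dt=(a_1y+\chi_{G_0}u)\,dt+(a_2y+v)\,dW(t),\qquad y(0)=y_0\in L^2_h(\cM).
\end{equation}
Here $a_1,a_2\in L^\infty_{\mathbb F}(0,T;L^\infty_h(\cM))$, and we write $\cH$ for the sum of their norms in this space. The pair $(u,v)$ lies in
\[
\mathcal U=L^2_{\mathbb F}(0,T;L^2_h(G_0\cap\cM))\times L^2_{\mathbb F}(0,T;L^2_h(\cM)).
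\]
This linear equation has a unique solution $y\in L^2_{\mathbb F}(\Omega;C([0,T];L^2_h(\cM)))$; see \cite[Theorem 3.2]{LZh}. Throughout, $C$ denotes positive constants that depend only on $G_0$.

\begin{theorem}\label{thmControl}
There are $h_0,C>0$, depending only on $G_0$, with the following property. For every $T>0$, every $h\le h_0$, all $a_1,a_2$ as above and every $y_0\in L^2_h(\cM)$, there is a pair $(u,v)\in\mathcal U$ such that the solution of \eqref{forward} satisfies $y(T)=0$ almost surely, and
\[
\E\int_0^T\big(\|u\|_{G_0}^2+\|v\|^2\big)\,dt\le C_{obs}\|y_0\|^2,
\qquad C_{obs}=e^{C(1+T^{-1}+T+\cH^2T)}.
\]
\end{theorem}

\begin{remark}
The main theorem of Wang and Zhao \cite[Theorem 1.1]{WZ} assumes in addition that $h\le C(1+T^{-1}+\cH^{2/7})^{-1}$. It gives the cost bound with the constant $\widetilde C_{obs}=e^{C(1+T^{-1}+\cH^{2/7}+T+\cH^2T)}$, together with
\[
\E\|y(T)\|^2\le \widetilde C_{obs}\,e^{-C/h}\|y_0\|^2 .
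\]
Theorem \ref{thmControl} contains this statement. It also gives, for $h\le h_0$, the uniform null controllability asked for in \cite[Remark 1.1]{WZ}.
\end{remark}

The adjoint of \eqref{forward} is the backward equation
\begin{equation}\label{adjoint}
dz=(Az-a_1z-a_2Z)\,dt+Z\,dW(t),\qquad z(T)=z_T .
\end{equation}
For each $z_T\in L^2_{\mathcal F_T}(\Omega;L^2_h(\cM))$ it has a unique solution $(z,Z)$ in $L^2_{\mathbb F}(\Omega;C([0,T];L^2_h(\cM)))\times L^2_{\mathbb F}(0,T;L^2_h(\cM))$; see \cite[Theorem 4.2]{LZh}. Theorem \ref{thmControl} is dual to the next result, which is \cite[Theorem 1.2]{WZ} without its terminal term.

\begin{theorem}\label{thmObs}
With $h_0$ and $C_{obs}$ as in Theorem \ref{thmControl}, for $T>0$ and $h\le h_0$ every solution of \eqref{adjoint} satisfies
\[
\E\|z(0)\|^2\le C_{obs}\,\E\int_0^T\big(\|z\|_{G_0}^2+\|Z\|^2\big)\,dt .
\]
\end{theorem}

We deduce this from a Carleman estimate. Its large parameter is
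\begin{equation}\label{weight}
s(t)=\frac{\Lambda T^2}{t(T-t)},\qquad \Lambda=1+\frac{16}{T}+\cH .
\end{equation}

\begin{theorem}\label{thmCarleman}
There are $h_0,C>0$, depending only on $G_0$, such that for $T>0$ and $h\le h_0$ every solution of \eqref{adjoint} satisfies
\begin{equation}\label{carleman}
\E\int_0^Ts^4e^{-8s}\|z\|^2\,dt\le C\,\E\int_0^T\big(\|z\|_{G_0}^2+\|Z\|^2\big)\,dt .
\end{equation}
\end{theorem}

To prove it, we cut $z$ inside $G_0$ into a left part and a right part, and give each a weight whose exponent is affine in $x$. The conjugated matrix then has constant diagonals. The product of its symmetric and skew parts is a nonnegative quadratic form in two boundary values, and its symmetric part factors into two three-term recurrences. Both facts hold for every value of $sh$. Hence $s$ may blow up at $t=0$ and $t=T$, and no terminal term appears.

Several ingredients are borrowed. The splitting into symmetric and skew parts and the time singularity of the weight are standard \cite{FI}, and the use of It\^o's formula follows \cite{TZ}. Linear weights were used for discrete elliptic operators, with a mesh restriction on the parameter, by Ervedoza and de Gournay \cite{EG}. The sign of the boundary form is an instance of hyponormality of a Toeplitz operator, a property characterized by Cowen \cite{Co}; we check it by hand. Absorbing a higher order local term by interpolation, against a regularity estimate whose weight depends only on time, is a device from the control of the Navier--Stokes and Korteweg--de Vries equations \cite{FGIP,GG}.

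\begin{remark}
The proof uses the dimension one, the uniform mesh, the constant leading coefficient and both controls. We do not reprove the auxiliary Carleman estimate \cite[Theorem 1.3]{WZ}, which allows general source terms and bounds differences of order up to three. It is not needed for the results above.
\end{remark}

Section \ref{secPrelim} contains two deterministic lemmas. Theorems \ref{thmCarleman}, \ref{thmObs} and \ref{thmControl} are proved in Sections \ref{secCarleman}, \ref{secObs} and \ref{secControl}, respectively.

\section{Preliminary results}\label{secPrelim}

Choose $x_*$ and $b>0$ with $[x_*-15b,x_*+15b]\subset G_0$, and set $h_0=b/4$. From now on $h\le h_0$. Fix $\eta\in C^\infty(\mathbb R;[0,1])$ with $\eta=1$ for $x\le x_*-b$ and $\eta=0$ for $x\ge x_*+b$. Let $\tau$ be the shift on sequences indexed by $\mathbb Z$, so that $(\tau w)_i=w_{i+1}$.

\begin{lemma}\label{lemToeplitz}
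Let $s>0$ and $B=e^{sx}Ae^{-sx}$, and put $S=(B+B^*)/2$ and $K=(B-B^*)/2$. Then
\begin{equation}\label{Slower}
\langle Sw,w\rangle\ge-\tfrac12e^{4s}\|w\|^2\qquad\text{for all }w\in L^2_h(\cM).
\end{equation}
If $w_{N-1}=w_N=0$, then also
\begin{equation}\label{key}
\langle Sw,Kw\rangle\ge0\qquad\text{and}\qquad\|Sw\|\ge s^2\|w\|.
\end{equation}
The same holds for $B=e^{-sx}Ae^{sx}$, with the condition $w_1=w_2=0$ in place of $w_{N-1}=w_N=0$.
\end{lemma}

\begin{proof}
The last assertion follows from the others by the reflection $i\mapsto N+1-i$. Put $\varepsilon=sh$ and $q=e^\varepsilon$. By \eqref{defA}, the vectors $h^4Bw$ and $h^4B^*w$ are the restrictions to $1\le i\le N$ of $\beta(\tau)w$ and $\beta(\tau^{-1})w$, where
\[
\beta(\tau)=q^2\tau^{-2}-4q\tau^{-1}+6-4q^{-1}\tau+q^{-2}\tau^2 .
\]

\emph{Step 1. The cross term.} On $\ell^2(\mathbb Z)$, the operators $\beta(\tau)$ and $\beta(\tau^{-1})$ commute and are adjoint to each other. So $\beta(\tau)w$ and $\beta(\tau^{-1})w$ have the same $\ell^2(\mathbb Z)$ norm. If $w_{N-1}=w_N=0$, both are supported in $-1\le i\le N$, and the restriction discards only the entries $i=-1,0$. Therefore
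\begin{align*}
4h^7\langle Sw,Kw\rangle&=h^7\big(\|Bw\|^2-\|B^*w\|^2\big)\\
&=q^4w_1^2+(q^2w_2-4qw_1)^2-q^{-4}w_1^2-(q^{-2}w_2-4q^{-1}w_1)^2\\
&=2\big[(\sinh4\varepsilon+16\sinh2\varepsilon)\,w_1^2-8\sinh(3\varepsilon)\,w_1w_2+\sinh(4\varepsilon)\,w_2^2\big].
\end{align*}
The form in brackets has positive diagonal entries. Since $\sinh4\varepsilon\,\sinh2\varepsilon=\sinh^23\varepsilon-\sinh^2\varepsilon$, its determinant is $\sinh^24\varepsilon-16\sinh^2\varepsilon\ge0$. This proves the first inequality in \eqref{key}.

\emph{Step 2. The symmetric part.} Put $X=\tau+\tau^{-1}$, $c=\cosh\varepsilon$, $\sigma=\sinh\varepsilon$ and $\gamma=\cosh2\varepsilon=2c^2-1=1+2\sigma^2$. Then $h^4Sw$ is the restriction to $1\le i\le N$ of the image of $w$ under
\begin{equation}\label{factor}
\gamma X^2-4cX+6-2\gamma=\gamma\Big(X-\frac{2c}\gamma\Big)^2-\frac{8\sigma^4}\gamma=\gamma(X-2m_+)(X-2m_-),
\end{equation}
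where $m_\pm=(c\pm\sqrt2\,\sigma^2)/\gamma$. The middle expression gives \eqref{Slower}, because $X$ is symmetric, $\gamma\ge1$ and $\sigma/h\le\sinh s\le e^s/2$. Next,
\[
\gamma^2(1-m_\pm^2)=\sigma^2(2c^2+1\mp2\sqrt2\,c)=\sigma^2(\sqrt2\,c\mp1)^2>0 .
\]
Hence $m_\pm=\cos\theta_\pm$ with $\theta_\pm\in(0,\pi)$, and $\gamma\sin\theta_+\sin\theta_-=\sigma^2$.

Let $\theta\in(0,\pi)$, let $p$ be a sequence with $p_i=0$ for $i\ge N$, and put $g=(X-2\cos\theta)p$. Solving this recurrence from right to left gives
\[
p_i=\sum_{k=i+1}^N\frac{\sin((k-i)\theta)}{\sin\theta}\,g_k\qquad(1\le i\le N).
\]
With norms taken over the indices $1,\dots,N$, it follows that
\[
h\sin\theta\,\|p\|\le h\sin\theta\max_{1\le i\le N}|p_i|\le h\sum_{k=1}^N|g_k|\le\|g\|.
\]
If $w_{N-1}=w_N=0$, this applies both to $p=w$ and to $p=(X-2m_-)w$. So \eqref{factor} gives
\[
h^4\|Sw\|\ge\gamma h^2\sin\theta_+\sin\theta_-\,\|w\|=h^2\sigma^2\|w\|\ge h^4s^2\|w\|.\qedhere
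\]
\end{proof}

The second lemma bounds the commutator $[A,\eta]=A\eta-\eta A$. It is a discrete form of the usual interpolation inequality for intermediate derivatives, and we use the classical proof by averaging.

\begin{lemma}\label{lemCommutator}
For $0<\delta\le1$ and $z\in L^2_h(\cM)$,
\[
\|[A,\eta]z\|\le\delta\|Az\|+C\delta^{-3}\|z\|_{G_0}.
\]
\end{lemma}

\begin{proof}
Put $D=(\tau-1)/h$, so that $(Az)_{i+2}=(D^4z)_i$ for $1\le i+2\le N$. By the Leibniz rule, $([A,\eta]z)_{i+2}$ is the $i$-th entry of
\[
\sum_{j=0}^3\binom4j(\tau^jD^{4-j}\eta)\,D^jz+\frac{\tau^4\eta-\tau^2\eta}{h}\,(\tau-1)D^3z .
\]
The factors involving $\eta$ are bounded by $C$ and vanish unless $x_*-2b\le x_i\le x_*+b$. Writing $I=[x_*-2b,x_*+2b]$ and $\|f\|_I^2=h\sum_{x_i\in I}f_i^2$, we get
\begin{equation}\label{leibniz}
\|[A,\eta]z\|\le C\sum_{j=0}^3\|D^jz\|_I .
\end{equation}

For a polynomial in $\tau$, let $|\cdot|_1$ be the sum of the absolute values of its coefficients. This norm is submultiplicative. Given $0<\ell\le b$, put
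\[
n=\lceil\ell/h\rceil,\qquad M=\Big(\frac{1+\tau+\dots+\tau^{n-1}}{n}\Big)^3 .
\]
Since $(1+\dots+\tau^{n-1})D=(\tau^n-1)/h$ and $nh\ge\ell$, we have $|MD^k|_1\le(2/\ell)^k$ for $0\le k\le3$. Also, $M$ is a convex combination of the $\tau^k$ with $k\le3(n-1)$, and $1-\tau^k=-h(1+\dots+\tau^{k-1})D$. Hence $1=M+RD$ for a polynomial $R$ of degree at most $3(n-1)$, with $|R|_1\le3(n-1)h\le3\ell$. Iterating the identity $D^j=MD^j+RD^{j+1}$ gives
\[
D^j=\sum_{k=j}^3R^{k-j}MD^k+R^{4-j}D^4\qquad(0\le j\le3).
\]
The sum has norm at most $C\ell^{-3}$, and $|R^{4-j}|_1\le C\ell$. Every shift on the right is by a distance at most $12\ell+4h\le13b$, so it takes points of $I$ to points of $G_0$. Thus
\[
\|D^jz\|_I\le C\ell^{-3}\|z\|_{G_0}+C\ell\|Az\| .
\]
Insert this in \eqref{leibniz}, and take $\ell$ to be a sufficiently small fixed multiple of $\delta$.
\end{proof}

\section{Proof of the Carleman estimate}\label{secCarleman}

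\begin{proof}[Proof of Theorem \ref{thmCarleman}]
From \eqref{weight} we have $s=\Lambda T\big(t^{-1}+(T-t)^{-1}\big)\ge4\Lambda$ and $|s'|\le s^2/(\Lambda T)$. Hence
\begin{equation}\label{sprops}
s''\ge0,\qquad|s'|\le s^2/16,\qquad\cH\le s^2/16 .
\end{equation}

\emph{Step 1. A weighted identity.} Let $(\xi,\psi)$ be any one of the three pairs of functions
\begin{equation}\label{pairs}
(\eta,\;x-4),\qquad(1-\eta,\;-3-x),\qquad(1,\;-4).
\end{equation}
In each case $-4\le\psi\le-3$ on $G$. Put
\[
w=e^{s\psi}\xi z,\qquad Y=e^{s\psi}\xi Z,\qquad B=e^{s\psi}Ae^{-s\psi}=S+K,
\]
with $S$ symmetric and $K$ skew-symmetric. For the first two pairs, \eqref{Slower} and \eqref{key} hold by Lemma \ref{lemToeplitz}, since $w$ vanishes at the last two and at the first two nodes, respectively. For the third pair, $S=A\ge0$ and $K=0$. So \eqref{Slower} and the inequality $\langle Sw,Kw\rangle\ge0$ hold in all three cases.

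By \eqref{adjoint},
\[
dw=(Sw+s'\psi w+Kw-f)\,dt+Y\,dW(t),\qquad f=a_1w+a_2Y+e^{s\psi}[A,\xi]z .
\]
We apply It\^o's formula to $\langle Pw,w\rangle$, where $P=S-s'\psi$. Since $B'=s'(\psi B-B\psi)$,
\[
\langle P'w,w\rangle=2s'\langle\psi w,Kw\rangle-s''\langle\psi w,w\rangle .
\]
The first term on the right cancels the term $-2s'\langle\psi w,Kw\rangle$ in $2\langle Pw,Kw\rangle$. Therefore $d\langle Pw,w\rangle=J\,dt+2\langle Pw,Y\rangle\,dW(t)$, where
\begin{equation}\label{identity}
J=2\|Sw\|^2-2\|s'\psi w\|^2+2\langle Sw,Kw\rangle-s''\langle\psi w,w\rangle-2\langle Pw,f\rangle+\langle PY,Y\rangle .
\end{equation}

On compact subintervals of $(0,T)$ the stochastic integral has mean zero, by the integrability of $(z,Z)$ and the Burkholder--Davis--Gundy inequality. The operator norm of $S$ is at most $16h^{-4}e^{2s}$, while $\|w\|\le e^{-3s}\|z\|$ and $\|Y\|\le e^{-3s}\|Z\|$. So, for fixed $h$, every term in \eqref{identity} is integrable on $(0,T)\times\Omega$, and $\E\langle Pw,w\rangle\to0$ as $t\to0$ and as $t\to T$. It follows that $\E\int_0^TJ\,dt=0$.

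\emph{Step 2. A lower bound for $J$.} The third and fourth terms in \eqref{identity} are nonnegative. Moreover, $2\langle Pw,f\rangle\le\|Sw\|^2+\|s'\psi w\|^2+2\|f\|^2$. Thus
\[
J\ge\|Sw\|^2-3\|s'\psi w\|^2-2\|f\|^2+\langle PY,Y\rangle .
\]
By \eqref{sprops} and \eqref{Slower}, we have $|s'\psi|\le s^2/4$ and
\begin{align*}
2\|f\|^2&\le\tfrac1{16}s^4\big(\|w\|^2+\|Y\|^2\big)+6e^{-6s}\|[A,\xi]z\|^2,\\
\langle PY,Y\rangle&\ge-\big(\tfrac12e^{4s}+\tfrac14s^2\big)\|Y\|^2 .
\end{align*}
The terms containing $Y$ add up to at most $e^{4s}\|Y\|^2\le\|Z\|^2$. Hence, for each pair in \eqref{pairs},
\begin{equation}\label{basic}
\E\int_0^T\|Sw\|^2\,dt\le\E\int_0^T\Big(\tfrac14s^4\|w\|^2+6e^{-6s}\|[A,\xi]z\|^2+\|Z\|^2\Big)\,dt .
\end{equation}

\emph{Step 3. Combining the three estimates.} For the first two pairs, \eqref{key} gives
\[
\|Sw\|^2-\tfrac14s^4\|w\|^2\ge\tfrac34s^4\|w\|^2\ge\tfrac34s^4e^{-8s}\|\xi z\|^2 .
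\]
Add \eqref{basic} for these two pairs, using $\eta^2+(1-\eta)^2\ge\frac12$ and $[A,1-\eta]=-[A,\eta]$:
\begin{equation}\label{two}
\frac38\,\E\int_0^Ts^4e^{-8s}\|z\|^2\,dt\le\E\int_0^T\Big(12e^{-6s}\|[A,\eta]z\|^2+2\|Z\|^2\Big)\,dt .
\end{equation}
Lemma \ref{lemCommutator} with $\delta=e^{-s}/5$ gives
\begin{equation}\label{local}
12e^{-6s}\|[A,\eta]z\|^2\le e^{-8s}\|Az\|^2+C\|z\|_{G_0}^2 .
\end{equation}
For the third pair, \eqref{basic} reads
\begin{equation}\label{third}
\E\int_0^Te^{-8s}\|Az\|^2\,dt\le\E\int_0^T\Big(\tfrac14s^4e^{-8s}\|z\|^2+\|Z\|^2\Big)\,dt .
\end{equation}
Insert \eqref{local} and then \eqref{third} in \eqref{two}. Since $\frac14<\frac38$, this proves \eqref{carleman}.
\end{proof}

\section{Proof of the observability inequality}\label{secObs}

\begin{proof}[Proof of Theorem \ref{thmObs}]
Since $A\ge0$, the drift of $\|z\|^2$ satisfies
\[
2\langle Az-a_1z-a_2Z,z\rangle+\|Z\|^2\ge-(2\cH+\cH^2)\|z\|^2 .
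\]
Hence $\E\|z(0)\|^2\le e^{(2\cH+\cH^2)T}\,\E\|z(t)\|^2$ for $0\le t\le T$. On $[T/4,3T/4]$ we have $s\le6\Lambda$ and $s^4\ge\Lambda\ge2/T$, so the integral of $s^4e^{-8s}$ over this interval is at least $e^{-48\Lambda}$. Theorem \ref{thmCarleman} now gives
\[
\E\|z(0)\|^2\le Ce^{48\Lambda+(2\cH+\cH^2)T}\,\E\int_0^T\big(\|z\|_{G_0}^2+\|Z\|^2\big)\,dt .
\]
Because $2\cH\le T^{-1}+\cH^2T$ and $2\cH T\le T+\cH^2T$, the constant is at most $e^{C(1+T^{-1}+T+\cH^2T)}$.
\end{proof}

\section{Proof of the controllability result}\label{secControl}

\begin{proof}[Proof of Theorem \ref{thmControl}]
We use the usual duality argument. For solutions of \eqref{forward} and \eqref{adjoint}, It\^o's formula gives
\begin{equation}\label{duality}
\E\langle y(T),z_T\rangle=\E\langle y_0,z(0)\rangle+\E\int_0^T\big(\langle u,\chi_{G_0}z\rangle+\langle v,Z\rangle\big)\,dt .
\end{equation}
As $z_T$ ranges over $L^2_{\mathcal F_T}(\Omega;L^2_h(\cM))$, the pairs $(\chi_{G_0}z,Z)$ form a subspace of the Hilbert space $\mathcal U$. By Theorem \ref{thmObs}, the linear functional
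\[
(\chi_{G_0}z,Z)\longmapsto-\E\langle y_0,z(0)\rangle
\]
is well defined on this subspace and has norm at most $C_{obs}^{1/2}\|y_0\|$. By the Hahn--Banach and Riesz theorems, it is represented by some $(u,v)\in\mathcal U$ with $\|(u,v)\|_{\mathcal U}^2\le C_{obs}\|y_0\|^2$. For this pair, the right-hand side of \eqref{duality} vanishes for every $z_T$. Taking $z_T=y(T)$ shows that $y(T)=0$ almost surely.
\end{proof}

\end{document}
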